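# WEAK CONVERGENCE OF GENERALIZED EMPIRICAL PROCESSES RELATIVE TO $d_q$: A SHORT PROOF BY SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_N(t)=\sum_{i=1}^N c_{Ni}(I_{[X_{Ni}\le t]}-t)$, where $\sum_i c_{Ni}^2=1$ and the $X_{Ni}$ are uniform $[0,1]$ rv's, strong mixing in each row with $\sum k^2\alpha^\delta(k)<\infty$ for some $0<\delta<1$. Suppose that the covariances of $U_N$ converge and that $\max_i|c_{Ni}|\to0$. A short proof is given that $U_N/q$ converges weakly to a continuous Gaussian process, for a class of functions $q$ which includes $[t(1-t)]^\gamma$, $0\le\gamma<\frac12-\frac\delta4$. This contains the main theorem of Mehra and Rao (1975), which requires a polynomial rate for $\max_i|c_{Ni}|$ and admits fewer functions $q$. The proof encloses $U_N$, with high probability, between two continuous processes which satisfy Kolmogorov's moment criterion. It yields the $\phi$-mixing theorem of the same authors at the same time.

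*AMS subject classification.* 60F05, 60F17.

*Key words and phrases.* Generalized empirical processes, strong mixing, $d_q$-metric, smoothing.

## 1. Introduction

For each $N$ let $X_{N1},\dots,X_{NN}$ be uniform $[0,1]$ rv's, not necessarily stationary, and let $C_{N1},\dots,C_{NN}$ be real constants, not all zero. Put $c_{Ni}=C_{Ni}/(\sum_jC_{Nj}^2)^{1/2}$ and $b_N=\max_i|c_{Ni}|$. The generalized empirical process is

$$U_N(t)=\sum_{i=1}^N c_{Ni}\,(I_{[X_{Ni}\le t]}-t),\qquad 0\le t\le1. \tag{1.1}$$

Let $d$ be the Skorohod metric on $D=D[0,1]$, and write $C=C[0,1]$. Weak convergence of $U_N$ relative to $d_q$ means weak convergence of $U_N/q$ in $(D,d)$. All quotients by $q$ are taken to be zero at $0$ and $1$.

Extending work of Fears and Mehra [5] on $\phi$-mixing sequences, Mehra and Rao ([10], Theorem 4.1) proved such convergence under strong mixing. They assume that $\sum k^2\alpha^\delta(k)<\infty$ for some $0<\delta<1$, that the covariances of $U_N$ converge to a limit which is positive on $(0,1)^2$, and that for some $\eta\ge0$

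$$q\in Q\Big(\frac{2+\eta}{1-\delta}\Big),\qquad b_N^2=O(N^{-\delta_0})\quad\text{with}\quad\delta_0>\delta\vee\frac{(2-\eta)(1-\delta)}{2+\eta}. \tag{1.2}$$

The classes $Q(r)$ are defined in Section 4. (We read the references to "Theorem 2.3" and "(3.10)" in their statement as misprints for Theorem 3.2 and (3.4).) Related mixing problems are treated by Withers [16] and Harel [7].

For stationary sequences with equal constants, more is known. Shao and Yu [15] obtained convergence relative to $d_q$ under slower mixing rates, by means of a Rosenthal-type inequality. Rio ([14], Chapter 7) weakened the rate further for $q\equiv1$. Dedecker, Kroll, Merlevède and Wendler [3] recently treated multivariate observations under geometric strong mixing, by chaining with adaptive truncation. These results do not contain the theorem of [10], and they are not contained in ours.

The object of this paper is a simpler proof of the theorem of [10]. Kolmogorov's criterion cannot be applied to $U_N$, which has jumps. The usual remedy, followed in [10], is to apply a maximal inequality on a grid whose mesh depends on $N$, to control the process between grid points by monotonicity, and to make a further estimate near the zeros of $q$. The rate in (1.2) comes from balancing these estimates.

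We instead spread the $i$th jump over an arc of length $\varepsilon c_{Ni}^2$, placed on one side or the other of $X_{Ni}$, the unit interval being regarded as a circle. On the circle, smoothing introduces no bias. The lengths add up to $\varepsilon$, so with probability at least $1-2\varepsilon$ no arc passes through the origin, and then the two smoothed processes enclose $U_N$. The same choice of lengths makes every smoothed summand Hölder continuous of order $\frac12$, with a constant free of $i$ and $N$. Kolmogorov's criterion then applies on the whole of $[0,1]$, even after division by $q$.

No grid, no separate probability estimate at the endpoints and no preliminary theorem for $q\equiv1$ is needed. Under the same mixing condition and convergence of the covariances, (1.2) can be replaced by $b_N\to0$ and a weaker condition on $q$. Apart from basic weak convergence theory, we use only the covariance inequalities for bounded rv's, Lyapunov's theorem and Kolmogorov's criterion. No result of [5] or [10] is used.

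Several ingredients are familiar. Continuous approximations to the empirical process of independent rv's appear in [2], Section 13, and in Marckert [9]. Lipschitz approximations to indicators are combined with fourth moments, inside a chaining argument, by Dehling, Durieu and Volný [4]. Enclosing a process from both sides is the idea of bracketing (cf. Ossiander [11]). Lemma 2.1 uses the classical largest-gap argument, as do [2], Section 22, and [10], Lemma 2.6. Theorem 3.1 uses Bernstein's blocks [1]; for results of the same kind see [10], Philipp [13], and Peligrad and Utev [12]. What appears to be new is the construction in Lemma 4.1.

Section 2 contains the notation and one moment lemma, and Section 3 deals with the finite dimensional distributions. The smoothing and the main theorem are in Section 4.

## 2. Mixing inequalities

We suppress the subscript $N$ in $X_{Ni}$ and $c_{Ni}$. Indices with $c_i=0$ are omitted throughout, the others keeping their labels.

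Let $\alpha$ and $\phi$ be nonincreasing functions on $\{0,1,2,\dots\}$ with $\alpha(0)=\phi(0)=1$. The array is *strong mixing* if

$$|P(A\cap B)-P(A)P(B)|\le\alpha(g)$$

for all $N,k,g$ and all $A\in\sigma(X_i:i\le k)$, $B\in\sigma(X_i:i\ge k+g)$. It is *$\phi$-mixing* if the same holds with $\phi(g)P(A)$ on the right. One of the following two conditions of [10] is assumed from now on.

**Condition I.** The array is $\phi$-mixing and $\sum k^2\phi(k)<\infty$. In this case we put $\delta=0$ and $\alpha=\phi$.

**Condition II.** The array is strong mixing and $\sum k^2\alpha^\delta(k)<\infty$ for a given $0<\delta<1$.

In both cases the array is strong mixing with $\sum k^2\alpha(k)<\infty$. The letter $K$ denotes a generic constant depending only on $\alpha$ and $\delta$.

Let $\xi$ and $\zeta$ be bounded real rv's, measurable with respect to $\sigma(X_i:i\le k)$ and $\sigma(X_i:i\ge k+g)$ respectively. Ibragimov's inequalities ([8]; see also [6], Theorems A.5 and A.6) state that

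$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(g)\|\xi\|_\infty\|\zeta\|_\infty \tag{2.1}$$

and, under $\phi$-mixing,

$$|\operatorname{Cov}(\xi,\zeta)|\le2\phi(g)\,E|\xi|\,\|\zeta\|_\infty. \tag{2.2}$$

For complex rv's, (2.1) holds with $16$ in place of $4$.

**Lemma 2.1.** *Let $Y_i$ be a measurable function of $X_i$ with*

$$EY_i=0,\qquad |Y_i|\le1,\qquad E|Y_i|\le p,\qquad |c_iY_i|\le M.$$

*For a set $J$ of indices put $S=\sum_{J}c_iY_i$ and $w=\sum_Jc_i^2$. Then*

$$\text{(i)}\quad ES^2\le Kwp^{1-\delta},\qquad\qquad\text{(ii)}\quad ES^4\le Kwp^{1-\delta}(wp+M^2).$$

**Proof.** Put $\mu_g=p\phi(g)$ under Condition I, and $\mu_g=p\wedge\alpha(g)\le p^{1-\delta}\alpha^\delta(g)$ under Condition II. In either case

$$\mu_g\le p,\qquad\sum_{g\ge0}(g+1)^2\mu_g\le Kp^{1-\delta}. \tag{2.3}$$

Let $\xi,\zeta$ be as above, with $|\xi|\le a|Y_i|$ for some $i$ and $|\zeta|\le a'$. By (2.1), (2.2) and the trivial bound $|\operatorname{Cov}(\xi,\zeta)|\le2a'E|\xi|$,

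$$|\operatorname{Cov}(\xi,\zeta)|\le4aa'\mu_g. \tag{2.4}$$

Write $\xi_i=c_iY_i$, and let all indices range over $J$. Since $2|c_ic_j|\le c_i^2+c_j^2$, (2.4) gives

$$R:=\sum_{i\le j}|E\xi_i\xi_j|\le4w\sum_g\mu_g.$$

As $ES^2\le2R$, part (i) follows. Moreover,

$$R^2\le16w^2p\sum_{g,g'}\mu_{g\vee g'}=16w^2p\sum_g(2g+1)\mu_g\le Kw^2p^{2-\delta}.$$

For $i\le j\le k\le l$, cut the product $\xi_i\xi_j\xi_k\xi_l$ in two at the largest gap $g$ between successive indices. The product of the means of the two parts vanishes unless the cut falls between $j$ and $k$. Bounding $|\xi_j|$ and $|\xi_k|$ by $M$ and using (2.4), we get

$$|E\xi_i\xi_j\xi_k\xi_l|\le|E\xi_i\xi_j|\,|E\xi_k\xi_l|+2M^2(c_i^2+c_l^2)\mu_g.$$

For fixed $i$, or for fixed $l$, at most $3(g+1)^2$ quadruples have largest gap $g$. Hence

$$ES^4\le4!\,\Big[R^2+12M^2w\sum_g(g+1)^2\mu_g\Big],$$

and (ii) follows from (2.3). □

## 3. Convergence of the finite dimensional distributions

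By Lemma 2.1(i), the covariances of $U_N$ are bounded. The remaining assumptions on the array and the constants are

$$b_N\to0,\qquad\sigma(s,t)=\lim_{N\to\infty}E[U_N(s)U_N(t)]\ \text{ exists for all }s,t\in[0,1]. \tag{3.1}$$

**Theorem 3.1.** *Suppose that Condition I or II holds, together with (3.1). Then the finite dimensional distributions of $U_N$ converge to those of a centered Gaussian process with covariance $\sigma$.*

**Proof.** By the Cramér–Wold device, it suffices to show that $S=\sum c_iY_i\Rightarrow N(0,\tau^2)$ whenever $Y_i$ is a centered function of $X_i$, $|Y_i|\le1$ and $ES^2\to\tau^2\ge0$.

Let $m$ be the integer part of $b_N^{-1/3}$, so that $m\to\infty$ and $b_N\le m^{-3}$. Divide the indices into the consecutive, possibly empty, blocks

$$\Big\{i:\ \frac{k-1}m<\sum_{j\le i}c_j^2\le\frac km\Big\},\qquad k=1,\dots,m.$$

On each block $\sum c_i^2\le m^{-1}+b_N^2\le2/m$. Delete the last $m$ indices of each block (all of them if there are fewer), and let $T_k$ be the sum of $c_iY_i$ over what remains of the $k$th block. Then

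$$\Big|S-\sum_kT_k\Big|\le m^2b_N\le1/m, \tag{3.2}$$

and indices occurring in different $T_k$ differ by more than $m$. By (2.1), therefore,

$$\Big|E\Big(\sum_kT_k\Big)^2-\sum_kET_k^2\Big|\le8\sum_{g>m}\alpha(g)\to0,$$

so that $\sum_kET_k^2\to\tau^2$. Also, Lemma 2.1(ii) with $p=1$ and $M=b_N$ gives $\sum_kET_k^4\le K/m\to0$. Thus a sum of independent rv's distributed as $T_1,\dots,T_m$ converges in law to $N(0,\tau^2)$, by Lyapunov's theorem if $\tau>0$ and by Chebyshev's inequality if $\tau=0$.

By $m-1$ applications of the complex form of (2.1), the characteristic function of this independent sum differs from that of $\sum_kT_k$ by at most $16m\alpha(m)$, which tends to zero. In view of (3.2), the proof is complete. □

## 4. Main results: weak convergence relative to $d_q$

As in [10], let $Q(r)$ be the class of continuous functions $q$ on $[0,1]$, positive on $(0,1)$, such that $q(t)=q(1-t)$ and both $q(t)$ and $t^{1/r}/q(t)$ are nondecreasing on $(0,\frac12]$. Let $Q^*(r)$ consist of those $q\in Q(r)$ for which $\int_0^1q^{-r}(t)\,dt<\infty$. Every $q\in Q(r)$ satisfies

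$$q(t)\ge q(\tfrac12)\,(2t)^{1/r},\qquad0<t\le\tfrac12. \tag{4.1}$$

We first construct the smoothed processes. Fix $0<\varepsilon<1$ and put

$$h_i=\varepsilon c_i^2.$$

If $c_i>0$, let $A_i^+$ and $A_i^-$ be the intervals $[X_i-h_i,X_i]$ and $[X_i,X_i+h_i]$ respectively, reduced modulo $1$. If $c_i<0$, interchange the two. With $\lambda$ denoting Lebesgue measure, set

$$G_i^\pm(t)=h_i^{-1}\lambda(A_i^\pm\cap[0,t]),\qquad V_N^\pm(t)=\sum_ic_i\,(G_i^\pm(t)-t). \tag{4.2}$$

Since $X_i$ is uniform, each point of $[0,1)$ belongs to $A_i^\pm$ with probability $h_i$. Hence $EG_i^\pm(t)=t$. The paths of $V_N^\pm$ are Lipschitz and vanish at $0$ and $1$.

**Lemma 4.1.** *Under Condition I or II, for all $N$ and $0\le s\le t\le1$,*

(i) $P[\,V_N^-\le U_N\le V_N^+\text{ on all of }[0,1]\,]\ge1-2\varepsilon$,

(ii) $E[V_N^\pm(t)-U_N(t)]^2\le Kb_N^{2-2\delta}$,

(iii) $E[V_N^\pm(t)-V_N^\pm(s)]^4\le K\varepsilon^{-1}(t-s)^{2-\delta}$.

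**Proof.** (i) Outside an event of probability at most $2\sum h_i=2\varepsilon$, we have $h_i<X_i<1-h_i$ for every $i$, so that no reduction modulo $1$ takes place. The uniform distribution function on $[X_i-h_i,X_i]$ lies above $I_{[X_i\le t]}$, and that on $[X_i,X_i+h_i]$ lies below it. Thus $c_iG_i^-(t)\le c_iI_{[X_i\le t]}\le c_iG_i^+(t)$ for all $i$ and $t$.

(ii) The rv $Y_i=G_i^\pm(t)-I_{[X_i\le t]}$ is centered and bounded by $1$. It vanishes unless $X_i$ is within $h_i$ of $0$, $t$ or $1$, so $E|Y_i|\le4h_i\le4b_N^2$. Apply Lemma 2.1(i).

(iii) The increment $G_i^\pm(t)-G_i^\pm(s)$ lies between $0$ and $1\wedge((t-s)/h_i)$, and hence so does its mean $t-s$. Their difference $Y_i$ therefore satisfies $E|Y_i|\le2(t-s)$ and

$$|Y_i|\le1\wedge\frac{t-s}{h_i}\le\Big(\frac{t-s}{h_i}\Big)^{1/2}.$$

Consequently $|c_iY_i|^2\le(t-s)/\varepsilon$. Apply Lemma 2.1(ii) with $w=1$, $p=2(t-s)$ and $M^2=(t-s)/\varepsilon$. □

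**Theorem 4.1.** *Suppose that Condition I or II holds, together with (3.1), and let $q\in Q^*(r)$ with $r=4/(2-\delta)$. Then $U_N$ converges weakly relative to $d_q$ to a centered Gaussian process $U_0$ with covariance $\sigma$, tied down at $0$ and $1$, and $P[U_0/q\in C]=1$.*

**Remark 4.1.** The condition $b_N\to0$ cannot be weakened, even for independent rv's. In that case $U_N(\frac12)$ has characteristic function $\prod_i\cos(c_iu/2)$, which vanishes at $u=\pi/b_N$. If $b_N\not\to0$, these zeros have a finite limit point, so the limit law cannot be normal.

**Proof of Theorem 4.1.** We use Kolmogorov's criterion in the following form ([2], Theorem 12.3). Random elements $W_N$ of $C$ with $W_N(0)=0$ are tight if, for some $\beta>1$ and some continuous nondecreasing $F$,

$$E|W_N(t)-W_N(s)|^4\le|F(t)-F(s)|^\beta\qquad\text{for all }N,s,t.$$

Fix $\varepsilon$ and put $W_N^\pm=V_N^\pm/q$. By (4.1) and symmetry, $t(1-t)/q(t)\to0$ at both endpoints. Hence $W_N^\pm\in C$. Similarly $U_N/q\in D$ a.s., because all the $X_i$ lie in $(0,1)$ a.s.

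*Tightness of $W_N^\pm$.* Write $V,W$ for $V_N^\pm,W_N^\pm$. Lemma 4.1(iii) says that $\|V(t)-V(s)\|_4\le L|t-s|^{1/r}$, with $L=(K/\varepsilon)^{1/4}$. For $0<s<t\le\frac12$, we use $V(0)=0$ and the two monotonicity properties of $q$ to obtain

$$\begin{aligned}
\|W(t)-W(s)\|_4&\le L\,\frac{(t-s)^{1/r}}{q(t)}+L\,s^{1/r}\Big(\frac1{q(s)}-\frac1{q(t)}\Big)\\
&\le L\,\frac{(t-s)^{1/r}+t^{1/r}-s^{1/r}}{q(t)}\\
&\le2L\,\frac{(t-s)^{1/r}}{q(t)}\ \le\ 2L\Big(\int_s^tq^{-r}(u)\,du\Big)^{1/r}.
\end{aligned} \tag{4.3}$$

For $s=0$ the same bound holds, the second term in the first line being absent. Since $V(1)=0$, it also holds on $[\frac12,1]$ by symmetry. By the triangle inequality it holds for all $s<t$, with $4L$ in place of $2L$. Thus the criterion is satisfied with

$$F(t)=(4L)^r\int_0^tq^{-r}(u)\,du,\qquad\beta=4/r=2-\delta>1.$$

*The limit of $W_N^\pm$.* By Lemma 4.1(ii), $W_N^\pm(t)-U_N(t)/q(t)\to0$ in probability for each $t$. Together with tightness and Theorem 3.1, this shows that $W_N^+\Rightarrow Z$ in $C$. Here $Z$ is a continuous centered Gaussian process, zero at $0$ and $1$, with covariance $\sigma(s,t)/(q(s)q(t))$ on $(0,1)^2$. Its law does not depend on $\varepsilon$. Define $U_0=qZ$.

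The sequence $W_N^+-W_N^-$ is also tight in $C$, and it tends to zero in probability at each $t$. Therefore

$$\Delta_N:=\sup_t|W_N^+(t)-W_N^-(t)|\to0\quad\text{in probability}.$$

*The limit of $U_N/q$.* The Skorohod distance is at most the uniform distance. So, by Lemma 4.1(i), $d(U_N/q,W_N^+)\le\Delta_N$ with probability at least $1-2\varepsilon$. If $f$ is a Lipschitz function on $(D,d)$ with $|f|\le1$, it follows that

$$\limsup_{N\to\infty}|Ef(U_N/q)-Ef(Z)|=\limsup_{N\to\infty}|Ef(U_N/q)-Ef(W_N^+)|\le4\varepsilon.$$

Since $\varepsilon$ is arbitrary, $U_N/q\Rightarrow Z=U_0/q$ in $(D,d)$. □

Under Condition I we have $r=2$, and Theorem 4.1 is the $\phi$-mixing result, Theorem 4.2 of [10]. The choice $q\equiv1$ gives Theorems 3.2 and 3.3 of [10]. The main theorem of that paper is contained in the following corollary.

**Corollary 4.1.** *Suppose that Condition II and (3.1) hold. Then the conclusions of Theorem 4.1 hold for every $q\in Q(r')$ with $r'>4/(2-\delta)$. In particular, they hold for $q\in Q((2+\eta)/(1-\delta))$ with any $\eta\ge0$, and for $q(t)=[t(1-t)]^\gamma$ with $0\le\gamma<\frac12-\frac\delta4$.*

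**Proof.** Let $r=4/(2-\delta)<r'$ and $q\in Q(r')$. Then $t^{1/r}/q(t)=t^{1/r-1/r'}\cdot t^{1/r'}/q(t)$ is nondecreasing on $(0,\frac12]$. By (4.1) applied with $r'$, $q^{-r}(t)=O(t^{-r/r'})$ near zero, which is integrable. Hence $q\in Q^*(r)$, and Theorem 4.1 applies.

For the two special cases, note that

$$\frac{2+\eta}{1-\delta}\ge\frac2{1-\delta}>\frac4{2-\delta},$$

and that $[t(1-t)]^\gamma\in Q(r')$ whenever $0\le\gamma\le1/r'$. □

Since (1.2) implies $b_N\to0$, this proves Theorem 4.1 of [10] in full. Neither the rate in (1.2) nor the positivity of $\sigma$ is required, and the range $\gamma\le\frac12-\frac\delta2$ allowed there for powers of $t(1-t)$ is enlarged to $\gamma<\frac12-\frac\delta4$.

## REFERENCES

[1] Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Math. Ann.* **97** 1–59.

[2] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

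[3] Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

[4] Dehling, H., Durieu, O. and Volný, D. (2009). New techniques for empirical processes of dependent data. *Stochastic Process. Appl.* **119** 3699–3718.

[5] Fears, T. R. and Mehra, K. L. (1974). Weak convergence of a two-sample empirical process and a Chernoff–Savage theorem for $\phi$-mixing sequences. *Ann. Statist.* **2** 586–596.

[6] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[7] Harel, M. (1989). *Convergence faible de la statistique linéaire de rang pour des variables aléatoires faiblement dépendantes et non stationnaires.* Thèse d'État, Université Paris-Sud.

[8] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theor. Probability Appl.* **7** 349–382.

[9] Marckert, J.-F. (2008). One more approach to the convergence of the empirical process to the Brownian bridge. *Electron. J. Statist.* **2** 118–126.

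[10] Mehra, K. L. and Sudhakara Rao, M. (1975). Weak convergence of generalized empirical processes relative to $d_q$ under strong mixing. *Ann. Probability* **3** 979–991.

[11] Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probability* **15** 897–919.

[12] Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. *Ann. Probability* **25** 443–456.

[13] Philipp, W. (1969). The central limit problem for mixing sequences of random variables. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **12** 155–171.

[14] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[15] Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probability* **24** 2098–2127.

[16] Withers, C. S. (1975). Convergence of empirical processes of mixing rv's on $[0,1]$. *Ann. Statist.* **3** 1101–1108.
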